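# A proof of $A(22,8,11)=672$ without semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polak proved that $A(22,8,11)=672$ and $A(22,8,10)=616$ by solving large semidefinite programs on quadruples of code words. We prove the first equality by a counting argument. It can be checked by hand, given standard facts on self-dual codes of length 24 and Östergård's computer-aided bound $A(18,8,8)\le 49$. For the second equality our result is only partial. Using also $A(19,8,7)=52$, we prove the bound 616 for codes in which no two words are at distance 18 or 20.

**Keywords:** constant weight code, upper bound, Golay code, self-dual code.

**MSC 2020:** 94B65, 05B05.

## 1 Introduction

We identify a word in $\mathbb F_2^n$ with its support and write $d_H$ for the Hamming distance. An *$(n,d,w)$-code* is a set of words of length $n$ and weight $w$ with pairwise distances at least $d$. Its largest possible size is $A(n,d,w)$. The extended Golay code gives $A(22,8,11)\ge672$ and $A(22,8,10)\ge616$, and Polak [8] showed that equality holds in both cases. We prove the following, using the published facts listed in Section 2.

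**Theorem 1.1.** $A(22,8,11)=672$.

**Theorem 1.2.** *A $(22,8,10)$-code in which the distances 18 and 20 do not occur has at most 616 words.*

This falls short of the full result of [8]. The first equality is proved without restriction, but we have not been able to remove the hypothesis from Theorem 1.2.

### 1.1 The graph of a code

Call two code words *adjacent* if their distance is $2 \pmod 4$. A polynomial of degree four shows that a code larger than the Golay example has few edges, apart from a correction for pairs at distance at least 18. On the other hand, a maximum independent set extends to a self-dual code of length 24, and the other words act on it as affine functions. This forces many edges. We show that the two estimates are incompatible.

### 1.2 Comparison with earlier proofs

For weights 11 and 10, Delsarte's linear program [2] gives the bounds 805 and 758, and Schrijver's semidefinite program [9] gives 680 and 634. Kim and Toan [3] lowered the last number to 630. Polak's programs are reduced by representation theory and solved in multiple precision. We know of no other proof of either equality.

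Brouwer and Polak [1] proved that the optimal codes are unique. They use the output of semidefinite programs to exclude distances $2\pmod4$, and then pass to a self-dual code. We take from their paper the idea of studying these distances and that code. Lemma 3.1 is Delsarte's method with the sums of squares retained, and the count of lines in Lemma 3.2 is the relative bound of van Lint and Seidel [4]. The longest computation in our proof is the five-row Table 1.

## 2 Preliminaries on known codes

We write $u_+=\max(u,0)$.

**Small codes.** Östergård [6] proved, with the aid of a computer, that $A(18,8,8)\le49$ and $A(19,8,7)=52$. The second value is needed only for Theorem 1.2. Recall that $A(n,d,w)=A(n,d,n-w)$. Johnson's inequality $A(n,d,w)\le\frac nwA(n-1,d,w-1)$ then gives
$$A(19,8,8)\le84,\quad A(19,8,9)\le103,\quad A(20,8,8)\le140,\quad A(20,8,10)\le206 .$$

**Self-dual codes.** A linear code is *doubly even* if all its weights are divisible by 4. Every doubly even code of length 24 lies in a doubly even self-dual code [5, Ch. 19]. There are nine of the latter up to equivalence [7]. One is the extended Golay code. In each of the other eight, every position lies in a word of weight 4.

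**The Golay code** [5, Ch. 2 and 20]. The extended Golay code contains the all-ones word, and its words of weight 12 form a 5-design. Every coset contains a vector of weight at most 3, or a vector of weight 4 with a 1 in any prescribed position.

For $x\in\mathbb F_2^{22}$ of weight $w$, put $\hat x=(x,1,0)$ if $w=11$ and $\hat x=(x,1,1)$ if $w=10$. The words $x$ with $\hat x$ in the Golay code form a 3-design $G_w$, with $|G_{11}|=672$ and $|G_{10}|=616$.

A *hexad* is a 6-set $P$ such that $(P,1,1)$ is in the Golay code. There are 77 hexads. Any 1, 2 or 3 points lie in exactly 21, 5 or 1 of them, respectively, and two hexads meet in 0 or 2 points.

## 3 Reduction to counting edges

Let $w\in\{10,11\}$ and suppose that $C$ is a $(22,8,w)$-code of size $M=|G_w|+1$. We write $\deg x$ for the number of words of $C$ adjacent to $x$.

### 3.1 Upper bounds

Let $K_k$ be the Krawtchouk polynomial of degree $k$ for length 22. For a set $T$ of $k$ positions, define
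$$\delta(T)=\sum_{x\in C}(-1)^{|x\cap T|}-MK_k(w)\Big/\binom{22}k .$$
These numbers sum to zero over all $k$-sets. Put $(c_1,c_2,c_3,c_4)=(12,7,2,1)$ and
$$Q=\frac1{32}\sum_{k=1}^4c_k\sum_{|T|=k}\delta(T)^2 .$$
An ordered pair $(x,y)\in C^2$ is *long* if $d_H(x,y)$ is 18, 20 or 22. In these cases put $\ell(x,y)=16$, $64$ or $176$, respectively.

**Lemma 3.1.** *With $B=30833$ for $w=11$ and $B=30841$ for $w=10$,*
$$\sum_{x\in C}\deg x+Q\le B+\sum_{(x,y)\text{ long}}\ell(x,y).\tag{1}$$

*Proof.* Expanding both sides shows that
$$g(d):=\frac1{32}\Big(12+\sum_{k=1}^4c_kK_k(d)\Big)=\frac{(d-8)(d-12)^2(d-16)}{48}.$$
Thus $g(0)=384$, and the values at $d=8,10,\dots,22$ are $0,-1,0,-1,0,15,64,175$. Hence the sum of $g(d_H(x,y))$ over $C^2$ is $384M-\sum\deg x+\sum\ell$.

Since $K_k(d_H(x,y))=\sum_{|T|=k}(-1)^{|x\cap T|+|y\cap T|}$, the same sum equals
$$Q+\frac{M^2}{32}\Big(12+\sum_{k=1}^4c_kK_k(w)^2\Big/\binom{22}k\Big).$$
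Here $(K_1,\dots,K_4)$ takes the value $(0,-11,0,55)$ at 11 and $(2,-9,-20,35)$ at 10. This gives equality in (1) with the constants $30832.3\ldots$ and $30840.7\ldots$ in place of $B$. ∎

For $w=11$ we can eliminate the long pairs from (1). Give a long pair the *share* $\nu=1/5$ if its distance is 18, and $\nu=1$ otherwise. Let $t(x)$ be the total share of the long pairs $(x,y)$, and put $t=\sum_xt(x)$.

If $x$ has two long partners, the sets on which they agree with $x$ differ in at least 8 positions, so they are disjoint 4-sets. Therefore $0\le t(x)\le1$.

**Lemma 3.2.** *Let $w=11$. For $0\le\kappa\le0.4$ and $0\le\mu\le673/133$,*
$$\sum_x\big(1-t(x)+\kappa t(x)\big)\deg x\le30833-(68.8-140.5\kappa)t,\tag{2}$$
$$\frac{10}{21}\sum_x\deg x\le30833+\frac1{32}\Big(7315\mu^2-\sum_{|T|=4}(\delta(T)+\mu)_+^2\Big).\tag{3}$$

*Proof.* Let $(x,y)$ be a long pair, and let $T$ be the set on which $x$ and $y$ agree. Let $\sigma$ be the number of $z\in C$ with $|z\cap T|$ even. Each such $z$ is adjacent to exactly one of $x,y$, so $\deg x+\deg y\ge\sigma$. Consequently
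$$\sum_{\text{long pairs}}\frac{\nu\sigma}2\le\sum_xt(x)\deg x.\tag{4}$$
Sorting the words with $|z\cap T|$ odd by their restriction to $T$ gives
$$\sigma\ge673-8\cdot49=281,\qquad\sigma\ge673-2\cdot206=261,\qquad\sigma=673$$
for $|T|=4,2,0$, respectively. Also $\delta(T)\le2\sigma-678$ if $|T|=4$, and $\delta(T)\le2\sigma-640$ if $|T|=2$.

A given 2-set $T$ belongs to at most 673 long pairs. We claim that a given 4-set belongs to at most 252. The two words of such a pair contain the same two points of $T$ and are complementary outside $T$. Fix these two points, and choose one word from each of the $k$ corresponding unordered pairs. Outside $T$, the chosen words give $\pm1$-vectors of length 18 with sum zero and pairwise inner products $\pm2$. Their Gram matrix has rank at most 17, so Cauchy–Schwarz on its eigenvalues gives
$$(18k)^2\le17\big(324k+4k(k-1)\big).$$
Hence $k\le21$, and there are at most $6\cdot2\cdot21=252$ ordered pairs.

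To prove (2), assign to each long pair the number
$$\pi=\frac{(339-\sigma)_+^2}{2016},\qquad\frac{(320-\sigma)_+^2}{770},\qquad0,$$
according as $|T|=4,2,0$. The preceding counts give $\sum\pi\le Q$. In each case $(1-\kappa)\nu\sigma/2+\pi-\ell$ is increasing in $\sigma$ on the permitted range. It is therefore at least
$$13.76-28.1\kappa,\qquad71-130.5\kappa,\qquad160.5-336.5\kappa,$$
respectively, and each of these is at least $\nu(68.8-140.5\kappa)$. Summing over the long pairs and using (1) and (4) gives (2).

To prove (3), write $\sum_{|T|=4}\delta(T)^2=\sum_{|T|=4}(\delta(T)+\mu)^2-7315\mu^2$. Since $\delta(T)+\mu\le2\sigma-673$, the terms with $\delta(T)+\mu<0$ contribute at least $\sum\pi'$ to $Q$, where $\pi'=(336.5-\sigma)_+^2/2016$ if $|T|=4$ and $\pi'=0$ otherwise. Every long pair satisfies
$$\tfrac{11}{42}\nu\sigma+\pi'\ge\ell .$$
Indeed, for $|T|=4$ the left side is smallest at $\sigma=283.7$, where it exceeds $16.2$. In the other two cases it exceeds $68$ and $176.2$. Now (1) and (4) give (3). ∎

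### 3.2 Lower bounds

Let $S\subseteq C$ be nonempty, with masses $\lambda:S\to[0,1]$. Put
$$m=\lambda(S),\qquad e=e(S)=\sum_{\{x,y\}\subseteq S\text{ adjacent}}\lambda(x)\lambda(y).$$
Let $I\subseteq S$ be an independent set of maximum mass. Words $x,y$ are adjacent exactly when $\hat x\cdot\hat y=1$. So the vectors $\hat x$ with $x\in I$ span a doubly even code, which lies in a doubly even self-dual code $D$.

Let $\Lambda$ be the set of words of $D$ ending in $10$ if $w=11$, or in $11$ if $w=10$. As $D^\perp=D$ has no word of weight 1 or 2, $\Lambda$ is an affine space of size 1024. By adding words of mass zero, we may assume that $I=\{x\in S:\hat x\in\Lambda\}$. We regard $I$ as a subset of $\Lambda$, and put
$$H=S\setminus I,\qquad a=\lambda(I),\qquad h=m-a.$$

Each $y\in H$ defines an affine function $v\mapsto v\cdot\hat y$ on $\Lambda$. For an affine function $f:\Lambda\to\mathbb F_2$, let $H_f$ be the set of $y\in H$ that define $f$. Let $r(f)$ be the mass of the words of $I$ at which $f=1$. The edges between $I$ and $H$ then have total mass $\sum_f\lambda(H_f)r(f)$.

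**Lemma 3.3.** *The set $H_0$ is empty. If $w=11$, each $H_f$ is an independent set of mass at most $r(f)$. If $w=10$, each $H_f$ is a disjoint union of two such sets, with all edges between them present. Moreover,*
$$\sum_{f\ne0,\ r(f)<a/2}(a-2r(f))^2\le a(1024-a).\tag{5}$$

*Proof.* The vectors orthogonal to $\Lambda$ form $D\cup(D+\eta)$, where $\eta=(0,\dots,0,0,1)$ if $w=11$ and $\eta=(0,\dots,0,1,1)$ if $w=10$. For $y\in H$ we have $\hat y\notin D$, and $\hat y+\eta$ has weight 13 or 10. So $H_0$ is empty.

Let $y,y'\in H_f$. If $\hat y+\hat y'\in D$, then $y$ and $y'$ are not adjacent. Otherwise $\hat y+\hat y'+\eta\in D$. For $w=11$ this is impossible by parity, and for $w=10$ it makes them adjacent.

An independent subset of $H_f$ can replace the words of $I$ at which $f=1$. By the maximality of $I$, its mass is at most $r(f)$.

Finally, $a-2r(f)=\sum_{x\in I}\lambda(x)(-1)^{f(x)}$. Take one function from each pair $\{f,f+1\}$. By Parseval's identity, the squares of these sums add up to $1024\sum_I\lambda(x)^2\le1024a$. The pair $\{0,1\}$ contributes $a^2$. ∎

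### 3.3 Large independent sets

**Lemma 3.4.** *Let $S=C$ and $\lambda=1$. Suppose that $|I|>412$ if $w=11$, and $|I|>361$ if $w=10$. Then $D$ is the extended Golay code, so $I\subseteq G_w$ and $h\ge1$. Moreover:*

(a) *A nonzero affine function has at most 352 zeros in $G_{11}$ and at most 336 in $G_{10}$. Two distinct ones have at most 192 common zeros in $G_{11}$ and at most 196 in $G_{10}$.*

(b) *Let $\mathcal T$ consist of the 1155 four-element subsets of hexads, and put $\psi(y)=\sum_{T\in\mathcal T}(-1)^{|y\cap T|}$. If $w=11$, then $\psi=55$ on $I$ and $\psi\ge-25$ on $H$. If $w=10$, then $\psi=-45$ on $I$ and $\psi\le163$ on $H$.*

*Proof.* If $D$ is not the Golay code, it contains a word $(U,1,1)$ with $|U|=2$ or a word $(U,1,0)$ with $|U|=3$. This word fixes the parity of $|x\cap U|$ for $x\in I$. Sorting by restrictions to $U$ gives
$$|I|\le\max(2\cdot206,\ 3\cdot103+84)=412\quad\text{if }w=11,$$
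$$|I|\le\max(206+140,\ 3\cdot103+52)=361\quad\text{if }w=10.$$

(a) Every coset of $D$ has a vector with at most three ones in the first 22 positions. So a nonconstant affine function has the form $f(x)=|x\cap U|+\text{const}$ with $1\le|U|\le3$. As $G_w$ is a 3-design,
$$\sum_{x\in G_w}(-1)^{f(x)}=\pm|G_w|\,K_{|U|}(w)\Big/\binom{22}{|U|}.$$
This is at most $\beta$, where $\beta=32$ if $w=11$ and $\beta=56$ if $w=10$. The same upper bound holds for $f=1$. The two counts are therefore at most $(|G_w|+\beta)/2$ and $(|G_w|+3\beta)/4$.

(b) For a hexad $P$, the sum of $(-1)^{|y\cap T|}$ over its subsets $T$ of size 2 or 4 is $30,0,-2,0,-2,0,30$ when $|y\cap P|=0,\dots,6$. Each pair of points lies in five hexads, so
$$\psi(y)=-5K_2(w)-2N(y)+32q(y).\tag{6}$$
Here $N(y)$ counts the hexads meeting $y$ evenly, and $q(y)$ counts those contained in $y$ or disjoint from $y$.

For $y\in H$, choose $\varepsilon\in\hat y+D$ of weight 2, or of weight 4 with a 1 in position 23. Let $k$ be its weight on the first 22 positions. From the incidence numbers 21, 5, 1 we find that
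$$\#\{P:(P,1,1)\cdot\hat y=1\}=0,\ 56,\ 32,\ 40\quad\text{for }k=0,1,2,3.\tag{7}$$

Let $w=11$. Then $N=q=0$ on $I$, so $\psi=55$ there. On $H$ the count (7) is $N(y)$, which settles the cases $k\ne1$. If $k=1$, then $y$ or its complement is obtained by deleting one point from a 12-set $Y$ with $(Y,0,0)\in D$. All numbers $i=|P\cap Y|$ are even, and
$$\sum_Pi(i-2)(i-4)=12\cdot11\cdot10-3\cdot5\cdot12\cdot11+3\cdot21\cdot12=96.$$
So exactly two hexads $P,P'$ lie in $Y$. They are disjoint, since otherwise $Y+P+P'$ would give a word of weight 4 in $D$. One of them avoids the deleted point. Hence $q(y)\ge1$ and $\psi(y)\ge55-112+32=-25$.

Let $w=10$. A word of $I$ meets every hexad evenly, so complementing within hexads gives $\psi=5K_2(10)=-45$. On $H$ the count (7) is $77-N(y)$. By Plotkin's bound, a 12-set contains at most four hexads and a 10-set at most two. If $k\ne1$, this gives $\psi(y)\le45-74+192=163$. If $k=1$, then $y$ lies in an 11-set meeting every hexad oddly, so $y$ contains no hexad. Then $\psi(y)\le45-42+128<163$. ∎

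## 4 The case $w=11$

We first turn Lemma 3.3 into explicit bounds.

**Lemma 4.1.** *Two distinct nonzero affine functions on $\Lambda$ have at most 198 common zeros in $I$.*

*Proof.* Suppose not. Their common zero set is a coset $Z$ of an 8-dimensional linear code $R$, and we view both in $\mathbb F_2^{22}$. More than half of $Z$ lies in $I$. So every word of $R$ is a difference of two code words, and $R$ has minimum distance at least 8.

Group the 22 coordinates according to the linear function they induce on $R$. At least 16 groups have odd size. Otherwise there would be four disjoint pairs of equal coordinates, and shortening on them would give a linear $[14,4,8]$ code, contrary to Griesmer's bound $8+4+2+1>14$.

Put $F(v)=\sum_i(-1)^{v_i}=22-2|v|$. By orthogonality of characters, $\sum_{v\in Z}F(v)^2\ge16\cdot256$. All weights in $Z$ are $3\pmod4$, so $F^2\in\{0,64,256\}$. The weights 3 and 19 occur at most once each. Hence at least $(4096-2\cdot192)/64=58$ words of $Z$ have weight different from 11. This leaves at most 198, a contradiction. ∎

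**Lemma 4.2.** *In the setting of Section 3.2, let $z=m-103>0$.*

(i) *If $a_1\ge\max(a,2z/3)$, then $e\ge\Phi_1(a_1):=a_1(10z-9a_1)/45$.*

(ii) *If $s=a-128$ satisfies $0\le s\le5h/4$, then $e\ge\Phi_2(a):=hs/3-s^2/18$.*

(iii) *Suppose that any two distinct nonzero affine functions have at most $c$ common zeros in $I$, and that $b=a-c\ge0$. Then $e\ge\Phi_3(a):=hb/2-(b-h)_+^2/8$.*

*Proof.* Since $\lambda(H_f)\le r(f)$, we have for every $\tau\ge0$
$$e\ge e(H)+h\tau-\sum_{f\ne0}r(f)\,(\tau-r(f))_+ .\tag{8}$$
Each term of the last sum is at most $\tau^2/4$.

(i) Take $\tau=2a/9$. As $(a-2r)^2-45r(\tau-r)=(a-7r)^2$, inequalities (5) and (8) give
$$e\ge e(H)+\Phi_1(a).$$
We claim that $e\ge z(z-\alpha)/9$ for every $\alpha\ge a$. This is trivial if $z\le\alpha$. Otherwise we apply induction on $|S|$ to $H$ and use
$$\Phi_1(a)+\frac{(z-a)(z-a-\alpha)}9=\frac{z(z-\alpha)}9+\frac{a(5\alpha-4a)}{45}.$$

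If $a\le4z/9$, the claim gives $e\ge5z^2/81$, which is the maximum of $\Phi_1$. If $a\ge4z/9$, then $\Phi_1(a)\ge\Phi_1(a_1)$, because $\Phi_1$ is a concave parabola with axis $5z/9$.

(ii) If at most two nonzero functions have $r(f)<s/3$, take $\tau=s/3$ in (8).

Otherwise, choose three such functions. Three linearly independent affine functions have at most 128 common zeros, so the chosen ones must be of the form $f_1,f_2,f_1+f_2$. The words of $I$ at which $f_1$ or $f_2$ equals 1 have mass
$$\tfrac12\big(r(f_1)+r(f_2)+r(f_1+f_2)\big)<s/2.$$
Every other nonzero $f$ is independent of $f_1,f_2$, and so has $r(f)>s/2$. Taking $\tau=s/2$ gives $e\ge hs/2-3s^2/16\ge\Phi_2(a)$.

(iii) Distinct nonzero functions satisfy $r(f)+r(f')\ge b$. If all have $r(f)\ge b/2$, then $e\ge hb/2$. Otherwise one has $r(f)=(b-u)/2$ with $u>0$, and all others have $r(f')\ge(b+u)/2$. Taking $\tau=(b+u)/2$ gives
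$$e\ge\frac{hb}2+\frac{u(u+h-b)}2\ge\Phi_3(a).\qquad∎$$

We now prove Theorem 1.1 by deriving a contradiction in each of two cases.

### 4.1 Every independent set has at most 414 words

We give smaller mass to the words that lie in long pairs. By (2) with $\kappa=0$, we have $t<449$. Suppose first that $t\ge149$. Choose a row of Table 1 whose interval $[t_1,t_2]$ contains $t$. With the value of $m$ in that row, put
$$p=1-\frac{673-m}t,\qquad\lambda(x)=1-(1-p)t(x).$$
Then $\lambda(C)=m$ and $0\le p<0.51$. By convexity, $\lambda(x)^2\le1-t(x)+p^2t(x)$. Since $2e\le\sum\lambda(x)^2\deg x$, inequality (2) with $\kappa=p^2$ gives
$$e\le E(t):=15416.5-34.4\,t+70.25\,\frac{(t+m-673)^2}t .$$
The function $E$ is convex, so $e\le\max(E(t_1),E(t_2))$.

If $t<149$, use the first row with $\lambda(x)=524(1-t(x))/(673-t)$. Then (2) with $\kappa=0$ gives
$$e\le\Big(\frac{524}{673-t}\Big)^2(15416.5-34.4\,t)\le E(149),$$
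since the middle expression increases on $[0,149]$.

At least 259 words lie outside $I$. In the first row this gives $h\ge259-(673-m)=110$. In the other rows it gives $h\ge259p$, which is smallest at $t=t_1$. In either case $a\le a_3$, with $a_3$ as in the table.

| $[t_1,t_2]$ | $m$ | $E(t_1)$ | $E(t_2)$ | $a_1,a_2,a_3$ | $\Phi_1(a_1)$ | $\Phi_2(a_1)$ | $\Phi_2(a_2)$ | $\Phi_3(a_2)$ | $\Phi_3(a_3)$ |
|---|---|---|---|---|---|---|---|---|---|
| [149, 301] | 524 | 10291 | **10455** | 281, 320, 414 | 10496 | 11092 | 11008 | 12444 | 10475 |
| [301, 338] | 493 | 8480 | **8978** | 260, 300, 389 | 9013 | 9284 | 9421 | 9843 | 8985 |
| [338, 372] | 463 | 7195 | **7576** | 243, 290, 365 | 7630 | 7698 | 7884 | 7958 | 7587 |
| [372, 407] | 435 | 6011 | **6346** | 230, 284, 342 | 6388 | 6392 | 6500 | 6493 | 6370 |
| [407, 449] | 373 | 3392 | **3445** | 200, 260, 305 | 4000 | 3864 | 4004 | 3503 | 3447 |

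*Table 1. Upper bounds on $e$, rounded up, and lower bounds, rounded down. In $\Phi_3$ we take $c=198$, by Lemma 4.1.*

Apply Lemma 4.2(i) if $a\le a_1$, (ii) if $a_1\le a\le a_2$, and (iii) if $a_2\le a\le a_3$. For fixed $m$, the functions $\Phi_2$ and $\Phi_3$ are concave in $a$. Hence $e$ is at least the smallest of the last five entries of the row. Each of these exceeds the upper bound in bold, a contradiction.

### 4.2 Some independent set has at least 415 words

Take $S=C$ and $\lambda=1$. Then Lemma 3.4 applies and $1\le h\le258$. Part (b) gives
$$\sum_{T\in\mathcal T}\delta(T)\ge X:=6160\cdot\frac{673}{133}-80h>31125-80h>0.$$
Apply (3) with $\mu=X/6160$. By Cauchy–Schwarz on $\mathcal T$,
$$\frac1{32}\Big(\sum_{|T|=4}(\delta(T)+\mu)_+^2-7315\mu^2\Big)\ge\frac{X^2}{32}\Big(\frac1{1155}+\frac1{6160}\Big)\ge\frac{X^2}{31125}.$$
Therefore
$$e\le\frac{21}{20}\Big(30833-\frac{(31125-80h)^2}{31125}\Big)\le168h-0.215h^2-300.\tag{9}$$

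By Lemma 3.4(a), each word of $H$ has at least $a-352=321-h$ neighbours in $I$. So $e\ge h(321-h)$, which contradicts (9) for $h\le194$.

For $195\le h\le258$, Lemma 4.2(iii) with $c=192$ gives
$$e\ge\tfrac12h(481-h)-\tfrac18(481-2h)_+^2 .$$
This bound minus the right side of (9) is concave in $h$. The difference exceeds 2500 at $h=195$ and exceeds 34 at $h=258$, so we again have a contradiction.

Hence $A(22,8,11)\le672$, and $G_{11}$ attains the bound. This proves Theorem 1.1. ∎

## 5 The case $w=10$ without distances 18 and 20

Now $|C|=617$, and we assume that $C$ has no long pairs. All masses are 1. By (1),
$$2e(C)+Q\le30841,\qquad\text{so}\quad e(C)\le15420.\tag{10}$$

Let $S\subseteq C$, and let the two parts of $H_f$ have sizes $u,v\le r=r(f)$. They contribute $(u+v)r$ edges to $I$ and $uv$ edges between each other. The expression $(u+v)(\tau-r)-uv$ is largest at a corner of $[0,r]^2$. So (8) is replaced by the two inequalities
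$$e\ge e(H)+h\tau-\sum_{f\ne0}2r(\tau-r)_+,\tag{11}$$
$$e\ge h\tau-\sum_{f\ne0}\max\{0,\ r(\tau-r),\ r(2\tau-3r)\}.\tag{12}$$

Put $z=|S|-128$. Take $\tau=a/6$ in (11) and $\tau=a/4$ in (12). As $(a-6r)^2\ge0$ and $(a-10r)^2\ge0$, the summands are at most $(a-2r)^2/48$ and $(a-2r)^2/32$, respectively. By (5),
$$e\ge e(H)+\frac{a(8z-7a)}{48},\qquad e\ge\frac{a(8z-7a)}{32}.$$

We claim that $a\le0.74z$ implies $e\ge0.065z^2$. For $a\ge0.4z$ this follows from the second inequality. For $a<0.4z$ we have $a\le0.74(z-a)$, so induction applies to $H$. The first inequality then gives
$$e\ge0.065(z-a)^2+\frac{a(8z-7a)}{48}\ge0.065z^2 .$$

For $S=C$ we have $z=489$ and $0.065z^2>15420$. By (10) and the claim, $|I|\ge362$. So Lemma 3.4 applies and $1\le h\le255$. Part (a) gives $e\ge h(281-h)$. There are three ranges to consider.

- Let $207\le h\le255$ and put $b=a-196=421-h$. By Lemma 3.4(a), at most one nonzero function has $r(f)<b/2$. So (12) with $\tau=b/2$ gives $e\ge hb/2-b^2/12>18000$, contrary to (10).

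- Let $75\le h\le206$. Then $e\ge75\cdot206=15450$, contrary to (10).

- Let $1\le h\le74$. By Lemma 3.4(b),
$$-\sum_{T\in\mathcal T}\delta(T)\ge617\Big(45+\frac{1155\cdot35}{7315}\Big)-208h>31125-208h.$$
The sum of $\delta$ over the other 6160 four-sets has the same absolute value. Cauchy–Schwarz on both families gives $Q\ge(31125-208h)^2/31125\ge31125-416h$. Then (10) yields $e\le208h-142<h(281-h)$, a contradiction.

This proves Theorem 1.2. ∎

## 6 Concluding remarks

Theorem 1.1 and Johnson's inequality give $A(23,8,11)\le\frac{23}{12}\cdot672=1288$. The Golay code attains this value, so we also recover Schrijver's equality $A(23,8,11)=1288$ [9] without semidefinite programming.

By Theorem 1.2, a $(22,8,10)$-code with 617 words would have to contain long pairs. For this weight we did not find an estimate of their contribution to (1) strong enough to repeat Section 4.1. The unrestricted equality $A(22,8,10)=616$ therefore still rests on the computation in [8].
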